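# CRITICAL BANDWIDTHS FOR THE SMOOTHED BOOTSTRAP AND THE CUMULANTS OF THE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuevas and Romo (1997) proved that the smoothed bootstrap of a differentiable functional, centered at the original estimate, is valid for bandwidths $o(n^{-1/4})$. They suggested that some such condition should be necessary, the mean being an exception. We ask which conditions can be necessary and what the other exceptions are. We consider functionals that are strictly Fréchet differentiable, in a possibly weighted supremum norm, throughout a class of smooth positive densities on the line, and we require validity on the whole class. The kernel is a centered density with all moments finite, and the bandwidths are deterministic and tend to zero. Then either no rate is needed, or the exact condition is $h=o(n^{-1/(2r)})$, where $r$ is the order of a nonzero cumulant of the kernel. Every such $r$ occurs. For a non-normal kernel, the functionals needing no rate are the functions of finitely many cumulants whose orders are absent from the kernel. For the unweighted norm, a nonconstant exception exists if and only if the kernel is normal.

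*Key words and phrases:* Smoothed bootstrap, differentiable statistical functionals, necessary bandwidth conditions, cumulants, characterization of the normal law.

## 1. Introduction

Since Parr (1985), differentiability of a functional $T$ has been a standard route to the validity of the bootstrap for $T(F_n)$, where $F_n$ is the empirical distribution of a sample from $F$. In the smoothed bootstrap one resamples from $\hat F_h=F_n*K_h$, where $K$ is a density, $K_h(x)=h^{-1}K(x/h)$ and $h=h_n\to0$. Let $F_n^0$ be the empirical distribution of such a resample. Under regularity conditions, Cuevas and Romo (1997) showed that

$$\sqrt n\,(T(F_n^0)-T(F_n))\to N(0,\sigma^2)\quad\text{weakly, in probability,}\tag{1.1}$$

whenever $h=o(n^{-1/4})$. Here $N(0,\sigma^2)$ is the limit law of $\sqrt n(T(F_n)-T(F))$. We call the bootstrap *valid at $F$* if (1.1) holds.

In their Remark 4, these authors argue that some smallness condition on $h$ ought to be necessary, and note that the mean is exempt because smoothing does not change it. Is the mean the only exception? And when a rate is needed, what can it be?

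We answer these questions for centered kernels with finite cumulants $\kappa_j$ of all orders. We assume that $T$ is strictly differentiable for the norm $\sup_x(1+|x|)^p|D(x)|$, with $p\ge0$, on a class $\mathcal S$ of distributions with smooth positive densities. Validity is required at every $F\in\mathcal S$. The case $p=0$ is the norm used by Cuevas and Romo, while $p>1$ admits the mean.

* Either (1.1) holds for all $h_n\to0$, or it holds exactly when $nh_n^{2r}\to0$, for an integer $r$ with $\kappa_r\ne0$ (Theorem 2.1 and Corollary 3.1). Each such $r$ is attained by a weakly continuous functional with bounded influence function (Theorem 4.1).
* If $K$ is not normal, the first alternative holds if and only if $T$ is, on $\mathcal S$, a function of those cumulants of $F$ whose orders $j$ satisfy $j<p$ and $\kappa_j=0$ (Theorem 3.1). This is the main result. For $p\le1$ it leaves only constants, and for $1<p\le3$ only functions of the mean.
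* If $K$ is normal, there are nonconstant exceptions even for $p=0$. This characterizes the normal kernel (Corollary 4.1).

In Section 4 we also show that $h=o(n^{-1/4})$ is necessary for every scale equivariant functional of this kind, other than a multiple of the mean.

### 1.1 Smoothing bias and cumulants: some background

The $h^2$ effect of smoothing on a functional was studied by Silverman and Young (1987). The rate $n^{-1/4}$ is familiar for the smoothed empirical process; see van der Vaart (1994) and Hjort and Walker (2001). Tang and Westling (2024) give general sufficient conditions for smoothed bootstraps and discuss the choice of centering. Vianna (2026) finds the boundary $n^{-1/4}$ for an impulse response functional, and observes that a later term decides if the leading bias cancels. Our question is how far such cancellation can go when it must occur at every smooth $F$. Rates $n^{-1/(2r)}$ are also familiar for signed kernels of order $r$. Here the kernel is a probability density, and the cancellation must come from $T$.

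The closest results to Theorem 3.1 are those of Mattner (1999, 2004), which extend a theorem of Halász; see also Ruzsa and Székely (1988). They show that continuous homomorphisms of convolution semigroups of distributions factor through the cumulants. We assume differentiability, but no homomorphism property: our hypothesis concerns only convolution with small dilates of one law. The idea of reducing to the characteristic function near the origin belongs to that line of work. The main task here is to carry out this reduction with a single kernel, without leaving the set of probability distributions.

## 2. The critical bandwidth

Fix a real number $p\ge0$ and an integer $m>2p+3$, which may be as large as desired. Write

$$\langle x\rangle=1+|x|,\qquad \|D\|=\sup_x\langle x\rangle^p|D(x)|,\qquad |g|_*=\sup_x\langle x\rangle^m|g(x)|.$$

Let $\mathcal F$ be the set of distribution functions with finite $p$-th absolute moment. Let $\mathcal S$ consist of those with a positive $C^\infty$ density $f$ such that $|f^{(j)}|_*<\infty$ for all $j\ge0$. We denote the characteristic function of $F$ by $\phi_F$, the $N(0,t^2)$ density by $\varphi_t$, and the standard normal distribution function by $\Phi$. Constants $C$ may change from line to line. We shall use the elementary bounds

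$$\|D(\cdot-y)\|\le\langle y\rangle^p\|D\|,\qquad |f*g|_*\le C|f|_*|g|_*,\qquad \|D\|\le C|D'|_*,\tag{2.1}$$

the last for smooth $D$ with $D(\pm\infty)=0$.

**DEFINITION 2.1.** A functional $T:\mathcal F\to\mathbb R$ is *strictly differentiable* at $F$ if there is a Borel function $\Psi_F$, with $\int\Psi_F\,dF=0$, such that $T'_F(D)=\int\Psi_F\,dD$ is a bounded linear form on the span of $\mathcal F-\mathcal F$, and

$$T(G)-T(H)=T'_F(G-H)+o(\|G-H\|)\quad\text{as }\|G-F\|+\|H-F\|\to0.$$

This two-point form of Fréchet differentiability is also used for the jackknife (Shao (1993)). Our assumptions are the following.

**(K)** $K$ is a probability density with mean zero and finite moments of all orders. Its cumulants are $\kappa_1=0,\ \kappa_2>0,\ \kappa_3,\dots$

**(H)** The bandwidths $h=h_n>0$ are deterministic and tend to zero.

**(T)** $T$ is strictly differentiable at every $F\in\mathcal S$, and $T(F_n)$ is measurable.

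The class $\mathcal S$ is convex, and is closed under dilations and under $F\mapsto F_h:=F*K_h$. Taking $D=\delta_x-F$ gives $|\Psi_F(x)|\le C\langle x\rangle^p$. Hence $\sigma^2=\int\Psi_F^2\,dF$ is finite; we allow $\sigma=0$.

If $G\in\mathcal S$ and $D\in C_c^\infty$, then $G+\varepsilon D\in\mathcal S$ for small $\varepsilon$. Applying Definition 2.1 to this pair gives, uniformly in $D$,

$$|T'_G(D)-T'_F(D)|\le o(1)\|D\|\quad\text{as }G\to F\text{ in }\mathcal S.\tag{2.2}$$

By density, (2.2) extends to all continuous $D$ in the span of $\mathcal F-\mathcal F$.

We first reduce validity to a deterministic condition.

**LEMMA 2.1.** *Assume* (K), (H) *and* (T). *Let $F\in\mathcal S$ and $b_n=\sqrt n\,(T(F_h)-T(F))$. Then*

$$\sqrt n\,(T(F_n^0)-T(F_n))-b_n\to N(0,\sigma^2)\quad\text{weakly, in probability,}\tag{2.3}$$

$$\sqrt n\,(T(\hat F_h)-T(F_n))-b_n\to0\quad\text{in probability.}\tag{2.4}$$

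*In particular, the bootstrap is valid at $F$ if and only if $b_n\to0$.*

PROOF. The functions $\langle a\rangle^pI_{(a,\infty)}$, $a\ge0$, and $\langle a\rangle^pI_{(-\infty,a]}$, $a<0$, form a VC-subgraph class with envelope $\langle x\rangle^p$. By the maximal inequality for such classes (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1), the empirical distribution $G_n$ of a sample from any $G$ satisfies

$$E\|G_n-G\|\le Cn^{-1/2}\Big(\int\langle x\rangle^{2p}\,dG\Big)^{1/2}.$$

Apply this to $F$ and, conditionally, to $\hat F_h$. Together with (2.1), it shows that $F_n-F$, $\hat F_h-F_h$ and $F_n^0-F_h$ have norms $O_P(n^{-1/2})$. Also $\|F_h-F\|\to0$.

Write the smoothed observations as $X_i^*+hU_i$, where the $X_i^*$ form an ordinary resample, with empirical distribution $F_n^*$, and the $U_i$ have density $K$. Put $\Psi=\Psi_F$ and $\Delta_i=\Psi(X_i^*+hU_i)-\Psi(X_i^*)$, so that $E\Delta_1=\int\Psi\,dF_h$. Let $E^0$ denote expectation given the data. By strict differentiability, the left sides of (2.3) and (2.4) are, up to $o_P(1)$,

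$$\sqrt n\int\Psi\,d(F_n^*-F_n)+\sqrt n\,(\bar\Delta-E\Delta_1)\qquad\text{and}\qquad\sqrt n\,(E^0\Delta_1-E\Delta_1).$$

Both $\sqrt n(\bar\Delta-E^0\Delta_1)$ and $\sqrt n(E^0\Delta_1-E\Delta_1)$ have second moment at most

$$E\Delta_1^2=\iint(\Psi(x+hu)-\Psi(x))^2f(x)K(u)\,dx\,du.$$

This tends to zero, by local $L_2$-continuity of translations and domination by $C\langle x\rangle^{2p}\langle u\rangle^{2p}f(x)K(u)$. The bootstrap central limit theorem for means with finite variance (Bickel and Freedman (1981)) completes the proof. ∎

*Remark 1.* Subtracting (2.4) from (2.3) shows that the bootstrap centered at $T(\hat F_h)$ is valid under (H) alone. Our results concern the centering in (1.1), which is the one implicit in percentile intervals. By (2.4), they also decide when the plug-in estimator $T(\hat F_h)$ is asymptotically equivalent to $T(F_n)$.

**DEFINITION 2.2.** For $F\in\mathcal S$ and $j\ge1$, let

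$$L_jT(F)=\frac{(-1)^j}{j!}\,T'_F(F^{(j)})=\frac{(-1)^j}{j!}\int\Psi_F(x)f^{(j)}(x)\,dx.$$

The *order* of $T$ relative to $K$ is

$$r=\min\{j:\ \kappa_j\ne0\ \text{ and }\ L_jT\not\equiv0\text{ on }\mathcal S\},$$

with $r=\infty$ if there is no such $j$.

Thus $L_j$ differentiates in the direction that changes $\phi_F(\xi)$ by $(i\xi)^j\phi_F(\xi)/j!$.

**THEOREM 2.1.** *Assume* (K), (H) *and* (T), *and let $r<\infty$. For every $F\in\mathcal S$,*

$$T(F_h)-T(F)=\kappa_r\,L_rT(F)\,h^r+o(h^r).\tag{2.5}$$

*The bootstrap is valid throughout $\mathcal S$ if and only if $nh_n^{2r}\to0$.*

PROOF. Let $\mu_l$ be the moments of $K$, and write $\partial=d/dx$. Taylor's formula, (2.1) and (K) give the following expansions in norm:

$$\frac{d}{dh}F_h=\sum_{l=1}^r\frac{\mu_lh^{l-1}}{(l-1)!}(-\partial)^lF+O(h^r),$$

$$(-\partial)^jF_h=\sum_{l=0}^{r-j}\frac{\mu_lh^l}{l!}(-\partial)^{l+j}F+O(h^{r-j+1}),\qquad 1\le j\le r.$$

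The recursion $\mu_l=\sum_{j=1}^l\binom{l-1}{j-1}\kappa_j\mu_{l-j}$ therefore yields

$$\frac{d}{dh}F_h=\sum_{j=1}^r\frac{\kappa_jh^{j-1}}{(j-1)!}(-\partial)^jF_h+O(h^r).$$

By the chain rule and (2.2),

$$\frac{d}{dh}T(F_h)=\sum_{j=1}^rj\kappa_jh^{j-1}L_jT(F_h)+O(h^r).$$

Since $F_h\in\mathcal S$, the terms with $j<r$ vanish. Moreover $L_rT(F_h)\to L_rT(F)$, again by (2.2). Integration gives (2.5). The last assertion follows from Lemma 2.1, because $L_rT(F)\neq0$ for some $F\in\mathcal S$. ∎

*Remark 2.* The heat equation gives $\frac{d}{dt}T(F*\varphi_t)=2t\,L_2T(F*\varphi_t)$. Since $\kappa_2>0$, for every kernel we have

$$r>2\iff T(F*\varphi_t)=T(F)\ \text{ for all }F\in\mathcal S,\ t>0.\tag{2.6}$$

*Remark 3.* Ordinary Fréchet differentiability would not restrict the critical exponent in this way. Let $p=0$ and $\alpha>0$. Put $T(G)=\|G-\Phi\|^{1+\alpha}$ if $G$ has a jump larger than $\exp(-1/\|G-\Phi\|)$, and $T(G)=0$ otherwise. This functional vanishes near each $F\in\mathcal S\setminus\{\Phi\}$ and has derivative zero at $\Phi$. For $F=\Phi$ and $h=n^{-a}$ with $0<a<1/4$, the variable $T(F_n^0)$ has exact order $h^{2+2\alpha}$ in probability. Validity thus holds exactly for $a>1/(4+4\alpha)$.

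## 3. Functionals that need no rate condition

Suppose now that $r=\infty$. If $k$ is even and $\kappa_k\ne0$, then $T$ is constant along the flow $\phi_F(\xi)\mapsto\phi_F(\xi)e^{-s\xi^k}$, as long as the density stays positive. We shall compose infinitely many of these flows so as to erase $\phi_F$ outside a small interval. To preserve positivity the resulting cutoff must be smooth, and this requires that the available orders $k$ are not too sparse.

Marcinkiewicz (1939) proved that a non-normal law has infinitely many nonzero cumulants, and Fryntov (1988) characterized the normal law by gaps in the cumulant sequence. We need only a crude bound of this type, with no analyticity assumption. It follows from a truncated form of the classical ridge inequality.

**LEMMA 3.1.** *Let $K$ satisfy* (K) *and be non-normal. There are even integers $k_1<k_2<\cdots$, with $k_1\ge2m+2$ and all $\kappa_{k_j}\ne0$, such that*

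$$2k_{j-1}\le k_j\le\exp(Ck_{j-1}^2),\qquad j\ge2.\tag{3.1}$$

PROOF. Let $Y$ be the difference of two independent variables with density $K$. Its cumulants are $2\kappa_j$ for even $j$, and zero for odd $j$. By Cramér's decomposition theorem $Y$ is not normal. Since the normal law is determined by its moments, $\kappa_{j_0}\ne0$ for some even $j_0\ge4$.

Suppose that $j_0\le k<2N$ and that $\kappa_j=0$ for all even $j\in(k,2N]$. We show that $N\le\exp(Ck^2)$, with $C$ depending only on $K$. The lemma then follows by taking $k_j$ to be the first even index beyond $2k_{j-1}$ with a nonzero cumulant.

With $j$ ranging over the even integers in $[2,k]$, put

$$c_j=2\kappa_j/j!,\qquad P(z)=\sum_jc_jz^j,\qquad\lambda(\rho)=\max_j|c_j|\rho^j.$$

Let $e_N(z)=\sum_{a=0}^Nz^a/a!$. Then $H(z,w)=E[e_N(zY)e_N(wY)]$ is the part of the Taylor series of $e^{P(z+w)}$ having degree at most $N$ in each variable. By Cauchy's estimates on the polydisc of radius $\rho$,

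$$|H(z,w)-e^{P(z+w)}|\le4\cdot2^{-N}e^{k\lambda(2\rho)},\qquad|z|,|w|\le\rho/2.$$

Since $|H(z,z)|\le H(z,\bar z)$, it follows that

$$e^{\operatorname{Re}P(\zeta)}\le e^{P(\operatorname{Re}\zeta)}+8\cdot2^{-N}e^{k\lambda(2\rho)},\qquad|\zeta|=\rho.\tag{3.2}$$

Fix $\rho_0$, depending only on $K$, such that $A:=|c_{j_0}|\rho_0^{j_0}>\max(1,c_2\rho_0^2)$. Choose $\rho_1\le\rho_0$ with $\max_{4\le j\le k}|c_j|\rho_1^j=A$. Then $\lambda(\rho_1)=A$. For $\rho\ge\rho_1$, the largest index attaining $\lambda(\rho)$ is an even integer in $[4,k]$, and is nondecreasing in $\rho$.

Two consecutive radii among $9^l\rho_1$, $0\le l\le k/2$, therefore share an index $\nu$. Let $\rho\le3^k\rho_1$ be their geometric mean, and put $\lambda=\lambda(\rho)\ge1$. We have $|c_j|\rho^j\le3^{-|j-\nu|}\lambda$. As the indices are even,

$$\sum_{j\ne\nu}|c_j|\rho^j\le\lambda/4.$$

Choose $\zeta=\rho e^{i\theta}$ with $c_\nu\zeta^\nu=\lambda$ and $|\theta-\pi/2|\le\pi/\nu\le\pi/4$. Then

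$$\operatorname{Re}P(\zeta)\ge3\lambda/4,\qquad P(\operatorname{Re}\zeta)\le2^{-\nu/2}\lambda+\lambda/4\le\lambda/2.$$

Since $e^{3\lambda/4}-e^{\lambda/2}\ge1/4$, (3.2) gives $2^N\le32\,e^{k\lambda(2\rho)}$. Finally, $\lambda(2\rho)\le(2\cdot3^k)^kA$, which gives the required bound on $N$. ∎

For the sequence in Lemma 3.1, define

$$q_j(\xi)=(e^{1/j}\xi)^{k_j},\qquad M_{j,s}=\exp(-q_1-\dots-q_{j-1}-sq_j),\quad0\le s\le1.$$

Put $M_j=M_{j,1}$ and $M_0=1$. Let $\ell=m+1$, and let $\|\cdot\|_{C^\ell}$ be the largest supremum norm of a derivative of order $0,\dots,\ell$.

**LEMMA 3.2.** *The functions $M_{j,s}$ are uniformly bounded in $C^\ell$. Moreover, $M_j$ converges in $C^\ell$ to a function $M$ that vanishes for $|\xi|\ge1$.*

PROOF. Let $q=sq_j$ and $1\le l\le\ell$. Since $\xi q'=k_jq$, the function $\xi^le^q(e^{-q})^{(l)}$ is a polynomial in $q$ of degree $l$, with no constant term and with coefficients $O(k_j^l)$. Also $|\xi|^{-l}q\le e^lq^{1-l/k_j}$, and $l/k_j\le1/2$. Hence

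$$|(e^{-q})^{(l)}|\le Ck_j^\ell\,q^{1/2}e^{-q/3}.\tag{3.3}$$

For $j\ge2$ put $R_{j,s}=e^{-q_{j-1}}(e^{-sq_j}-1)$. By (3.3), its derivatives of orders $0,\dots,\ell$ are bounded in absolute value by

$$Ck_j^{2\ell}\,e^{-q_{j-1}/3}\min(1,q_j^{1/2}).$$

If $\log|\xi|\le-1/j-1/(2j^2)$, then $q_j\le\exp(-k_j/(2j^2))$. Otherwise $q_{j-1}\ge\exp(k_{j-1}/(2j^2))$. Thus

$$\eta_j:=\sup_s\|R_{j,s}\|_{C^\ell}\le Ck_j^{2\ell}\Big\{e^{-k_j/(4j^2)}+\exp\big(-\tfrac13e^{k_{j-1}/(2j^2)}\big)\Big\}.$$

By the lower bound in (3.1), $k_j/(4j^2)\ge\sqrt{k_j}$ and $k_{j-1}/(2j^2)\ge\sqrt{k_{j-1}}$ for large $j$. The upper bound in (3.1) then shows that $\sum\eta_j<\infty$.

Now $M_{j,s}-M_{j-1}=M_{j-2}R_{j,s}$. The numbers $B_j=\sup_{l\le j,\,s}\|M_{l,s}\|_{C^\ell}$ therefore satisfy $B_j\le(1+C\eta_j)B_{j-1}$, and $B_1<\infty$ by (3.3). They are bounded, and the same identity shows that $(M_j)$ is Cauchy. For $|\xi|\ge1$ every $q_j(\xi)$ is at least one, so $M(\xi)=0$. ∎

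Let $\mathcal S_+$ be the set of $F\in\mathcal S$ with $\inf_x\langle x\rangle^mf(x)>0$. It contains the distribution with density proportional to $(1+x^2)^{-m/2}$.

**LEMMA 3.3.** *Assume* (K) *and* (T), *with $K$ non-normal and $r=\infty$. If $F,G\in\mathcal S_+$ and $\phi_F=\phi_G$ on $[-\delta,\delta]$ for some $\delta>0$, then $T(F)=T(G)$.*

PROOF. Let $t\ge1$. For $N$ equal to $M$ or to one of the $M_{j,s}$, let $g_N$ be the function with Fourier transform $e^{-t^2\xi^2/2}N(\xi/\delta)$. It is real and has integral one.

The derivatives of $N-1$ of orders at most $m$ vanish at zero. By Lemma 3.2 and Taylor's formula, uniformly in $N$,

$$\Big|\frac{d^l}{d\xi^l}\big(N(\xi/\delta)-1\big)\Big|\le C|\xi|^{m+1-l},\qquad0\le l\le m.$$

Leibniz's rule and the substitution $u=t\xi$ give

$$\int\Big|\frac{d^l}{d\xi^l}\Big[e^{-t^2\xi^2/2}\big(N(\xi/\delta)-1\big)\Big]\Big|\,d\xi\le Ct^{l-m-2}\le Ct^{-2},\qquad 0\le l\le m.$$

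Fourier inversion yields $|g_N-\varphi_t|_*\le Ct^{-2}$. By (2.1),

$$|f*g_N(x)-f*\varphi_t(x)|\le Ct^{-2}\langle x\rangle^{-m}.$$

On the other hand, for some $c>0$,

$$f*\varphi_t(x)\ge\int_{-1}^1f(x-y)\varphi_t(y)\,dy\ge ct^{-1}\langle x\rangle^{-m}.$$

We may therefore fix $t$ so large that $F*g_N\in\mathcal S$ for all the functions $N$ at once, and likewise $G*g_N\in\mathcal S$.

For fixed $j$, the curve $s\mapsto g_{M_{j,s}}$ is continuously differentiable on $[0,1]$ in the Schwartz space. Its derivative is a constant multiple of $g_{M_{j,s}}^{(k_j)}$. By (2.1) and the chain rule, the derivative of $s\mapsto T(F*g_{M_{j,s}})$ is a multiple of $L_{k_j}T(F*g_{M_{j,s}})$, which is zero. Starting from (2.6), we obtain

$$T(F)=T(F*\varphi_t)=T(F*g_{M_1})=T(F*g_{M_2})=\cdots.$$

Lemma 3.2 and Fourier inversion give $|g_{M_j}-g_M|_*\to0$, so $\|F*g_{M_j}-F*g_M\|\to0$. Since $T$ is continuous at $F*g_M\in\mathcal S$, we get $T(F)=T(F*g_M)$. The same holds for $G$. But $F*g_M=G*g_M$, because the Fourier transform of $g_M$ vanishes outside $[-\delta,\delta]$. ∎

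We write $\kappa_j(F)$ for the cumulants of $F$, keeping $\kappa_j$ for those of $K$.

**THEOREM 3.1.** *Assume* (K) *and* (T), *and let $K$ be non-normal. The following are equivalent.*

(i) *The bootstrap is valid throughout $\mathcal S$ for every sequence satisfying* (H).

(ii) *It is valid throughout $\mathcal S$ for one sequence satisfying* (H) *such that $n^ah_n\not\to0$ for every $a>0$.*

(iii) *$r=\infty$.*

(iv) *On $\mathcal S$, $T(F)$ is a function of the cumulants $\kappa_j(F)$ for which $1\le j<p$ and $\kappa_j=0$. If there are no such $j$, this means that $T$ is constant on $\mathcal S$.*

PROOF. Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 2.1. Since $\kappa_j(F_h)=\kappa_j(F)+\kappa_jh^j$, statement (iv) gives $b_n=0$ in Lemma 2.1, and hence (i). It remains to deduce (iv) from (iii).

We first show that the derivative of $T$ is given by a polynomial. Let $F\in\mathcal S_+$, and let $D$ be a real Schwartz function whose Fourier transform vanishes near zero. For small $\varepsilon$, $F+\varepsilon D$ belongs to $\mathcal S_+$ and has the same characteristic function as $F$ near zero. Lemma 3.3 gives $T'_F(D)=0$.

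The tempered distribution $T'_F$ thus has Fourier transform supported at the origin. Consequently

$$T'_F(D)=\int Q_F(x)D(x)\,dx\tag{3.4}$$

for a polynomial $Q_F$. Boundedness of $T'_F$ forces $\int|Q_F|\langle x\rangle^{-p}dx<\infty$, so $Q_F=0$ or $\deg Q_F<p-1$. By density, (3.4) holds for $D=G-H$ with $G,H\in\mathcal S$.

Suppose that $G,H\in\mathcal S$ have the same moments of integer orders less than $p$. Integration by parts in (3.4) gives $T'_F(G-H)=0$ for every $F\in\mathcal S_+$. Fix $F_0\in\mathcal S_+$. The segment from $(1-\varepsilon)G+\varepsilon F_0$ to $(1-\varepsilon)H+\varepsilon F_0$ lies in $\mathcal S_+$, so $T$ is constant on it. Letting $\varepsilon\to0$ gives $T(G)=T(H)$. We have proved that

$$T(F)=\tau(c(F)),\qquad c(F)=(\kappa_1(F),\dots,\kappa_d(F)),\qquad F\in\mathcal S,$$

for some function $\tau$, where $d$ is the number of positive integers less than $p$. If $d\le1$, this is (iv).

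Let $d\ge2$. Choose $D_1,\dots,D_d\in C_c^\infty$ with $\int x^l\,dD_j=\delta_{lj}$ for $1\le l\le d$. For $F\in\mathcal S$, the map $u\mapsto c(F+\sum u_jD_j)$ is a local diffeomorphism at zero. Hence $\Omega=c(\mathcal S)$ is open and $\tau$ is differentiable on it.

The derivatives of $T$ and of $\tau\circ c$ at $F$ agree on $C_c^\infty$, and by density they agree on $F^{(j)}$. The direction defining $L_j$ changes $\log\phi_F$ near zero by $(i\xi)^j/j!$. Therefore $L_jT(F)=\partial_j\tau(c(F))$ for $j\le d$. By (iii), $\partial_j\tau=0$ on $\Omega$ whenever $\kappa_j\ne0$.

Finally, let $F,G\in\mathcal S$ agree in the cumulants listed in (iv), and let $I$ be the segment from $c(F)$ to $c(G)$. Put $e=c(\Phi)=(0,1,0,\dots,0)$. The dilation $(u_j)\mapsto(t^{-j}u_j)$ preserves $\Omega$, and for large $t$ it maps $I+t^2e$ into any given neighborhood of $e$. So $I+t^2e\subset\Omega$ for large $t$, and $\tau$ is constant on this segment. By (2.6),

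$$T(F)=T(F*\varphi_t)=T(G*\varphi_t)=T(G).\qquad∎$$

**COROLLARY 3.1.** *Under* (K) *and* (T), *the bootstrap is valid throughout $\mathcal S$ for all bandwidths satisfying* (H) *if and only if $r=\infty$.*

PROOF. Necessity follows from Theorem 2.1. For sufficiency, use Theorem 3.1 if $K$ is not normal, and (2.6) with Lemma 2.1 if it is. ∎

*Remark 4.* Whatever the kernel satisfying (K), the usual density estimation bandwidth $h\asymp n^{-1/5}$ gives validity throughout $\mathcal S$ exactly when $r>2$. By (2.6), this means that $T$ is unchanged on $\mathcal S$ by the addition of normal noise.

*Remark 5.* Theorem 3.1 is global. At a given $F$, the phase $\phi_F(\xi)/|\phi_F(\xi)|$ is unchanged by a symmetric kernel with small bandwidth. Delaigle and Hall (2016) and Law *et al.* (2017) exploit this invariance. The phase is singular where $\phi_F(\xi)=0$, however, and the theorem shows that for $p=0$ no invariant of a non-normal kernel can be both nonconstant and strictly differentiable on all of $\mathcal S$.

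## 4. Examples and final comments

We now show that all the orders allowed by Definition 2.2 occur. We then discuss equivariant estimators and the moment assumption on $K$.

### 4.1 Robust functionals of every order

For $p>k$, the cumulant $\kappa_k(F)$ has order $k$ whenever $\kappa_k\ne0$. The next result gives a robust substitute for it. The construction uses two standard devices: averaging over a proper group action (Palais (1961)), and the locally finite products that give smooth bump functions on $c_0$ (Bonic and Frampton (1966)).

**THEOREM 4.1.** *For every $k\ge2$ there is a weakly continuous functional $T_k$, defined on all distribution functions and everywhere strictly differentiable for the unweighted supremum norm, such that on $\mathcal S$*

$$L_jT_k\equiv0\quad(1\le j<k),\qquad L_kT_k\equiv1.$$

PROOF. For $t\in\mathbb R^k$ put $|t|=\max|t_j|$ and $P_t(\xi)=\sum_{j=1}^kt_j(i\xi)^j/j!$. Fix a smooth even probability density $\eta$ supported in $[-1,1]$. By compactness,

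$$\varepsilon_0=\min\big\{\|e^{-P_t}-1\|_{L_2(\eta)}:\ 2^{-k}\le|t|\le1\big\}>0.$$

Take $0<\varepsilon<\min(1/2,\varepsilon_0/4)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,\varepsilon^2/2]$ and to zero on $[\varepsilon^2,\infty)$. Define

$$A_N(t,G)=\int\eta(\xi)\,\big|e^{-P_t(\xi/N)}\phi_G(\xi/N)-1\big|^2d\xi,\qquad W(t,G)=\prod_{N=1}^\infty\chi(A_N(t,G)).$$

Given $F$, choose $N_0$ and a weak neighborhood $V$ of $F$ such that $|\phi_G-1|\le\varepsilon$ on $[-1/N_0,1/N_0]$ for $G\in V$. Write $t^{(N)}=(t_j/N^j)_j$. If $G\in V$ and $W(t,G)\ne0$, then

$$\|e^{-P_{t^{(N)}}}-1\|_{L_2(\eta)}\le\frac{2\varepsilon}{1-\varepsilon}<\varepsilon_0,\qquad N\ge N_0.$$

So $|t^{(N)}|$ avoids $[2^{-k},1]$ for $N\ge N_0$. This sequence tends to zero, and $|t^{(N+1)}|\ge2^{-k}|t^{(N)}|$. Hence $|t^{(N_0)}|\le1$, and $|t|\le N_0^k$.

After shrinking $V$, all factors of $W$ beyond some index equal one for $|t|\le N_0^k+1$ and $G\in V$. Locally in $G$, therefore, $W$ has compact support in $t$ and is a finite product on a neighborhood of that support. It follows that

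$$Z_0(G)=\int W(t,G)\,dt,\qquad Z_1(G)=\int t_kW(t,G)\,dt$$

are finite and weakly continuous. Also $Z_0(\delta_0)>0$, since $W(0,\delta_0)=1$.

To check differentiability, expand the square:

$$A_N(t,G)=\iint a(x-y)\,dG(x)\,dG(y)+\int b\,dG+1.$$

Here $a$ and $b$ are real Schwartz functions depending continuously on $t$, and $a$ is even. Thus

$$A_N(t,G)-A_N(t,H)=-\int\psi'_{G,H}\,(G-H)\,dx,\qquad\psi_{G,H}(x)=b(x)+\int a(x-y)\,d(G+H)(y).$$

The map $y\mapsto a'(\cdot-y)$ is bounded and continuous into $L_1$. Hence $\psi'_{G,H}\to\psi'_{F,F}$ in $L_1$ as $G,H\to F$ weakly, uniformly for bounded $t$. This proves strict differentiability of $A_N$, uniformly for bounded $t$, and so of $Z_0$ and $Z_1$.

For $F\in\mathcal S$ and $j\le k$, the direction defining $L_j$ has the same effect on $e^{-P_t}\phi_F$ as $-\partial/\partial t_j$. So $L_jW=-\partial W/\partial t_j$, and integration by parts gives

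$$L_jZ_0=0,\qquad L_jZ_1=\delta_{jk}Z_0,\qquad1\le j\le k.\tag{4.1}$$

The ratio $Z_1/Z_0$ has the required properties where $Z_0>0$. We patch its dilates together. For integers $v\ge1$ let $G^{[v]}(x)=G(vx)$, so that $G^{[v]}\to\delta_0$ weakly. Take a smooth function $\theta$ equal to zero near $0$ and to one near $Z_0(\delta_0)$. Put

$$\omega_v(G)=\theta(Z_0(G^{[v]}))\prod_{u<v}\big(1-\theta(Z_0(G^{[u]}))\big),\qquad T_k(G)=\sum_{v\ge1}\omega_v(G)\,v^k\,\frac{Z_1(G^{[v]})}{Z_0(G^{[v]})},$$

omitting terms with $\omega_v(G)=0$. The sum is locally finite, and $\sum_v\omega_v=1$. Hence $T_k$ is weakly continuous and strictly differentiable. Composition with $G\mapsto G^{[v]}$ multiplies $L_j$ by $v^{-j}$. By (4.1), $L_j\omega_v=0$ and $L_jT_k=\delta_{jk}$ for $j\le k$. ∎

The functional $T_k$ satisfies (T) for every $p$, and its influence functions are bounded. If $\kappa_k\ne0$, then by (2.5) its bootstrap is valid at every $F\in\mathcal S$ when $nh^{2k}\to0$, and at none otherwise.

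The uniform kernel has nonzero cumulants of exactly the even orders, so its critical rates are $n^{-1/4},n^{-1/8},n^{-1/12},\dots$ The normal kernel has the single critical rate $n^{-1/4}$, and for it the nonconstant functional $T_3$ has infinite order. With Theorem 3.1 and Corollary 3.1, this proves the following.

**COROLLARY 4.1.** *Let $p=0$ and let $K$ satisfy* (K). *Then $K$ is normal if and only if some functional satisfying* (T), *and nonconstant on $\mathcal S$, has a valid bootstrap throughout $\mathcal S$ for all bandwidths satisfying* (H).

### 4.2 Location and scale estimators

Let $G_{[a]}(x)=G(x/a)$. Call $T$ *scale equivariant* if $T(G_{[a]})=aT(G)$ for all $a>0$. This property rules out every order other than $2$ and $\infty$.

**THEOREM 4.2.** *Assume* (K), (H) *and* (T). *Let $T$ be scale equivariant and not a constant multiple of the mean on $\mathcal S$. Then the bootstrap is valid throughout $\mathcal S$ if and only if $h_n=o(n^{-1/4})$.*

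PROOF. By Theorem 2.1 it suffices to show that $r=2$. Suppose that $r>2$. By (2.6), $T(\Phi)=T(\Phi*\varphi_1)=\sqrt2\,T(\Phi)$, so $T(\Phi)=0$.

Let $X$ have distribution $F\in\mathcal S$, and put $G_t(x)=E\,\Phi(x-X/t)$. Since $E|X|^{p+2}<\infty$, we have $G_t=\Phi-t^{-1}(EX)\varphi_1+O(t^{-2})$ in norm. Therefore

$$T(F)=T(F*\varphi_t)=t\,T(G_t)\to-T'_\Phi(\varphi_1)\,EX\qquad(t\to\infty).$$

So $T$ is a multiple of the mean on $\mathcal S$, a contradiction. ∎

For example, let $T(G)=\int_0^1G^{-1}(u)J(u)\,du$, where $J$ is bounded, is continuous almost everywhere, vanishes near $0$ and $1$, and has integral one. With $\Lambda$ a primitive of $J$,

$$T(G)-T(H)=-\int\big(\Lambda(G(x))-\Lambda(H(x))\big)\,dx.$$

Dominated convergence gives (T) with $p=0$. The bandwidth condition of Cuevas and Romo is thus exact for all these trimmed $L$-estimators.

### 4.3 Other kernels

Cuevas and Romo assume only a finite third moment for $K$. Corollary 4.1 is false under that assumption. Consider

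$$\phi(\xi)=\exp(-\xi^2/2-\varepsilon|\xi|^5).$$

Its inverse Fourier transform is $\varphi_1+\varepsilon g+O(\varepsilon^2\langle x\rangle^{-6})$, where $g$ has transform $-|\xi|^5e^{-\xi^2/2}$. Six integrations by parts give this remainder bound and show that $g(x)\sim120/(\pi x^6)$. For small $\varepsilon>0$ we therefore obtain a positive, symmetric, non-normal density $K$ with a finite fourth moment.

Repeat the construction of Theorem 4.1 with $P_t(\xi)=it_1\xi+t_2\xi^2+t_3|\xi|^5$. Use $t^{(N)}=(t_1/N,t_2/N^2,t_3/N^5)$, take $k=5$ in the bounds on $t$, and use the weights $t_1$ and $v$ in place of $t_k$ and $v^k$. Convolution with $K_h$ only translates $(t_2,t_3)$, so the resulting functional satisfies $T(F_h)=T(F)$. A shift of $F$ translates $t_1$, so $T$ is shift equivariant, and hence nonconstant. For $p=0$ the proof of Lemma 2.1 needs no moments of $K$, so the bootstrap is valid for every $h_n\to0$.

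We do not know a description of all kernels with only finitely many moments that admit such exceptions.
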